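# Limits on Computing Efficient Steady State Policies for Smooth Deterministic Dynamic Programs

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

One way to handle a deterministic dynamic program with a long horizon is to steer the system to an optimal steady state $s^*$ and hold it there. Flynn [5] develops two second-order improvements of such a *steady state policy* (SSP). The first optimizes an $M$-stage guidance rule leading to $s^*$. The second optimizes an $M$-stage tail leading away from it. He shows that both truncation errors vanish as $M\to\infty$, and he suggests nonlinear programming for smooth models. His results do not say how large $M$ must be.

This paper studies that question when the state space is $[0,1]^n$, every state can be reached from every other in one stage, and the cost is smooth but not necessarily convex. All our examples have a unique optimal steady state and an explicit Lagrangian saddle-point. Thus an SSP with finite opportunity cost is immediately available, and the difficulty lies entirely in improving it.

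Section 4 contains the main result. For $n=11$ there are a constant $\kappa>0$ and a one-parameter family of *polynomial* costs, of fixed degree and with bounded rational coefficients, for which no computable choice of $M$ always brings the guidance error below $\kappa/2$. The same is true of the tail error in a companion family, where no algorithm can approximate the opportunity cost of $s^*$ to within $\kappa/3$. There is also a single rational polynomial cost whose largest guidance error has no computable bound tending to zero.

Section 6 shows that this cannot happen when $n\le2$. For costs with a 1-Lipschitz gradient, the worst case of either error has exact order

$$
\Gamma_n(M)=\begin{cases}1/M,&n=1,\\ 1/(\log M)^2,&n=2,\\ 1,&n\ge3.\end{cases}\tag{1.1}
$$

In the plane, therefore, accuracy $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-1/2}))$ stages in the worst case.

Undecidability is familiar for dynamical systems that follow their equations exactly; see Moore [12] and, for model predictive control, Löfberg [8]. Here the controller may violate any equation at a price quadratic in the violation. A simulation must therefore withstand arbitrarily many deliberate errors whose squares have a small sum. We obtain one from the Tower of Hanoi. It borrows the affine coding of stacks from [12] and the coding of numbers by frequencies from Kari [7]. Recursive aperiodic machines appear in [2], and hierarchical protection against errors in [6].

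The work closest to Section 6 belongs to weak KAM theory, where Flynn's greatest excessive function is known as a Mañé potential. Mather [9] and Fathi, Figalli, and Rifford [4] use a quadratic estimate, derived from semiconcavity, to show that the quotient Aubry set is small in low dimensions. Mather [10] gives finitely differentiable counterexamples in higher dimensions. We use the same kind of estimate, but those results provide no rate in the horizon. Chen and Zhu [3] obtain convergence rates in the presence of hyperbolic periodic orbits. We make no hyperbolicity assumption.

The other sections are preparatory. Section 2 defines the model, Section 3 constructs the simulation, and Section 5 proves a geometric lemma.

## 2. The Model

A *direct model* has state space and action space $S=[0,1]^n$, and the action chosen is the next state. Fix a target $s^*$. Let $\ell(x,y)$ be the cost of moving from $x$ to $y$, less the cost of staying at $s^*$ for one stage. We assume $\ell$ is continuous. The *cost* of a path $x_0,\dots,x_M$ is $\sum_j\ell(x_{j-1},x_j)$. Norms are Euclidean.

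Let $v_M(s)$ be the least cost of an $M$-stage path from $s$ to $s^*$. Let $h_M$ be the least cost of an $M$-stage path from $s^*$ with a free endpoint. Both are nonincreasing in $M$, because $\ell(s^*,s^*)=0$. In the notation of [5, Sect. 3],

$$
W^{\mathrm G}_{s^*}(s)=\lim_M v_M(s),\qquad \mathrm{OC}(s^*)=-\lim_M h_M .
$$

The state $s^*$ is an *optimal steady state* (OSS) if its opportunity cost $\mathrm{OC}(s^*)$ is finite. In that case the costs of all paths have a common lower bound, since any path can be prefixed with a stage from $s^*$. Define the *guidance error* and the *tail error* by

$$
\mathrm{GE}_M(s)=v_M(s)-W^{\mathrm G}_{s^*}(s),\qquad \mathrm{TE}_M=h_M+\mathrm{OC}(s^*).
$$

The first is $z_M(s)-z(s)$ in [5, Sect. 7], the least guidance penalty of an SSP that reaches $s^*$ within $M$ stages. The second is the part of $\mathrm{OC}(s^*)$ that an $M$-stage tail fails to recover [5, Sect. 8].

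Call a model *normal* if $\ell\ge0$ and $\ell(x,x)=0$ only for $x=s^*$. Its *reversal* is the model with cost

$$
\ell^\dagger(x,y)=\ell(y,x)+\mathbf 1\cdot(y-x),\qquad \mathbf 1=(1,\dots,1).
$$

Both models have a Lagrangian saddle-point, with multipliers $0$ and $-\mathbf 1$, respectively. In both, $s^*$ is the only OSS and [5, Theorem 5.1] applies on all of $S$. For a normal model put

$$
\zeta_M=\min_{x\in S}\,[\mathbf 1\cdot x+v_M(x)],\qquad \zeta=\lim_M\zeta_M .
$$

Reading paths backwards gives $h^\dagger_M=\zeta_M-\mathbf 1\cdot s^*$. Hence

$$
0\le\zeta\le W^{\mathrm G}_{s^*}(0),\qquad \mathrm{OC}^\dagger(s^*)=\mathbf 1\cdot s^*-\zeta, \tag{2.1}
$$

$$
\mathrm{GE}_M(0)\ge \mathrm{TE}^\dagger_M=\zeta_M\quad\text{whenever } W^{\mathrm G}_{s^*}(0)=0. \tag{2.2}
$$

## 3. A Computation on the Tower of Hanoi

### 3.1. Counter Programs

A *configuration* $C=(q,\nu_1,\nu_2)$ consists of a control state and two nonnegative integers, the counters. An *instruction* $I$ specifies a control state, declares each counter zero or positive, and gives a next control state and increments $\Delta_1,\Delta_2\in\{-1,0,1\}$. It never decrements a counter declared zero. It *applies* to $C$ if its control state and declarations agree with $C$, and the result is then written $IC$. An instruction *follows* $I$ if its control state is the next control state of $I$.

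By Minsky's theorem [11, Chap. 14], there is a finite program, with exactly one instruction applying to each configuration, for which

$$
H=\{\nu\ge1:\ \text{the program halts from }(q_0,\nu,0)\}
$$

is undecidable. Fix such a program. We represent halting by a control state whose instructions change nothing, and call its instructions and configurations *halting*.

Add a *loading state* $q_L$, which the original program never enters. Its instructions add 1 to the first counter and pass to either $q_L$ or $q_0$. Thus $(q_L,0,0)$ can reach $(q_0,\nu,0)$ in $\nu$ steps. Finally, put

$$
u^l(C)=2^{1-\nu_l},\qquad l=1,2 .
$$

This equals 2 for a zero counter and is at most 1 otherwise.

### 3.2. Moves and Runs

For a positive integer $K$, let

$$
r=1/(2K),\qquad B=96/r^2,\qquad \varepsilon_0=r^2/13 .
$$

A *record* $(b,\rho,I,d)$ consists of a bit $b$, a sign $\rho=\pm1$, an instruction $I$, and a *stock* $d=(d^0,d^1,d^2)$, where

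$$
d^0\in\{0,\dots,B\},\qquad d^1,d^2\in\tfrac14\mathbb Z\cap[-2,2].
$$

There are $O(K^2)$ records. Fix $K$ so large that the records $\sigma$ can be assigned distinct points $a_\sigma\in\{0,1/K,\dots,(K-1)/K\}^3$. The maps $\phi_\sigma(x)=a_\sigma+rx$ send $Q=[0,1]^3$ onto subcubes at mutual distance at least $r$.

A *position* is a point $x\in Q^3$, with one component $x^p$ for each *peg* $p\in\mathbb Z/3$. To *push* $\sigma$ on peg $p$ is to apply $\phi_\sigma$ to $x^p$. To *pop* $\sigma$ is to apply the inverse, which is allowed only when $x^p\in\phi_\sigma(Q)$. An infinite pile $\sigma_0,\sigma_1,\dots$, listed from the top, is represented by $\sum_i r^ia_{\sigma_i}$.

A *transfer* for $I$ is a vector $\gamma=(\gamma^0,\gamma^1,\gamma^2)$ with $\gamma^0\in\{0,1\}$. For $l=1,2$, we require $\gamma^l=2$ if $I$ declares counter $l$ zero, and $\gamma^l\in\{0,1\}$ otherwise. Set

$$
\Lambda_I=\operatorname{diag}(B,\,2^{-1-\Delta_1},\,2^{-1-\Delta_2}).
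$$

A *move* at time $t\in\mathbb Z$ has a direction $\eta_t=\pm1$, with $\eta_t=1$ for odd $t$. It leaves peg $t$ alone and first pops a record $(b,\rho,I,d)$ from peg $t-\eta_t$. We call $I$ the instruction of the move. It then acts on peg $t+\eta_t$ as follows.

(i) If $b=0$, it pushes $(1,-1,I,d')$. We set $\gamma_t=0$.

(ii) If $b=1$, the move is a *landing*. It pops a record $(\hat b,\hat\rho,\hat I,\hat d)$, where $\hat I$ must follow $I$, and chooses a transfer $\gamma_t$ for $I$. It pushes $(\hat b,\hat\rho,\hat I,\hat d+\Lambda_I\gamma_t)$ and then $(0,-\hat\rho,I,d')$.

In both cases $d'=d-\gamma_t$, except that $d'$ is arbitrary if $t$ is odd or $I$ is halting. All stocks must lie in the prescribed range.

A *run* is a sequence of moves at consecutive times that obeys the *sign rule*: for odd $t$, the direction $\eta_{t+1}$ is the sign in the last record pushed at time $t$. Runs are finite unless stated otherwise. Let $x_t$ and $y_t$ be the positions before and after move $t$. We do not require $y_t=x_{t+1}$. The *errors*, *energy*, and *flux* of a run are

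$$
e_t=|y_t-x_{t+1}|,\qquad E=\sum_te_t^2,\qquad \Phi=\sum_{t\text{ odd}}\gamma^0_t .
$$

In the intended run, the $i$th smallest disk holds the $i$th instruction of a computation. A unit of $d^0$ passed to the next disk becomes $B$ units, and a halting disk can discard what it receives. An error can also destroy stock. The factor $B$ ensures that cheap errors, which affect only deeply buried disks, permit little flux.

### 3.3. Runs without Errors

Let $C_0,C_1,\dots$ be a computation, with $C_{i+1}=I_iC_i$. Its *standard position* has the pile $(0,1,I_i,0)$, $i=0,1,\dots$, on peg 0. The other pegs hold infinite piles of one fixed record.

**Lemma 3.1.** *There is an infinite run without errors, starting from the standard position at time 1, with the following properties.*

(a) *The first record popped at time $2^i$ has bit 0 and instruction $I_i$.*

(b) *Odd moves have instruction $I_0$. The $j$th odd landing has $\gamma^l=\lfloor ju^l(C_0)\rfloor-\lfloor(j-1)u^l(C_0)\rfloor$ for $l=1,2$.*

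(c) *If the computation halts, the flux is infinite.*

*Proof.* Call the $i$th record disk $i$. Move it at the odd multiples $t$ of $2^i$, in direction $(-1)^i\equiv2^i\pmod3$. It goes from peg $t-2^i$ to peg $t+2^i$. At that time all smaller disks are on peg $t$. Hence the piles remain ordered, and disk $i$ is on top when it is needed. This gives (a).

The landings of disk $i$ occur at $t\equiv3\cdot2^i\pmod{2^{i+2}}$. It lands on disk $i+1$, which moved to peg $t+2^i$ at time $t-2^i$.

We claim that the sign written on disk $i$ at time $t$ is $\eta_t\eta_{t+2^i}$. For a nonlanding, disk $i+1$ moves at time $t+2^i$, so this product is $-1$. For a landing, induction on $t$ gives

$$
-\hat\rho=-\eta_{t-2^i}\eta_{t+2^i}=\eta_t\eta_{t+2^i}.
$$

Taking $i=0$ verifies the sign rule.

Keep the stock of disk 0 at zero. At the $j$th landing of disk $i$, use the formula in (b) with $C_i$ in place of $C_0$. Suppose disks $i$ and $i+1$ have landed $j$ and $j'$ times so far. Then $|j-2j'|\le1$, and coordinate $l$ of the stock of disk $i+1$ is

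$$
2^{-1-\Delta_l}\lfloor ju^l(C_i)\rfloor-\lfloor j'u^l(C_{i+1})\rfloor ,
$$

where $\Delta_l$ belongs to $I_i$. This lies in $\frac14\mathbb Z\cap[-2,2]$, because $2^{-1-\Delta_l}u^l(C_i)=u^l(C_{i+1})/2\le1$.

If the computation does not halt, take $\gamma^0=0$ throughout. Otherwise let $k\ge1$ be least with $C_k$ halting. Disk $k$ resets $d^0$ to zero whenever it moves, and disks $i\ge k$ use $\gamma^0=0$. A disk $i<k$ uses $\gamma^0=1$ exactly when it lands with $\hat d^0=0$ and either $i=0$ or $d^0>0$.

For $1\le i\le k$, disk $i$ has $d^0=0$ at arbitrarily late times. This is clear for $i=k$. Suppose it holds for $i+1$ and fails for $i$. Then disk $i$ is eventually never refilled, yet it gives up a unit infinitely often, which is impossible. The case $i=1$ shows that disk 0 uses $\gamma^0=1$ infinitely often. ∎

### 3.4. Runs with Errors

An odd move $t$ pushes on peg $t+1$. Move $t+1$ leaves this peg alone, and move $t+2$ pops from it. Since the subcubes are $r$ apart, every run has the following property.

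**(P)** If $t$ is odd and $e_t+e_{t+1}<r$, the first record popped at time $t+2$ is the last record pushed at time $t$.

Say that a run *encodes $C$ with tolerance $D$* if the instructions of its odd moves have the control state of $C$, and every set $J$ of consecutive odd landings satisfies

$$
\Big|\sum_{t\in J}\gamma^l_t-|J|\,u^l(C)\Big|\le D\sqrt{|J|},\qquad l=1,2. \tag{3.1}
$$

Segments of a run inherit this property. The next lemma removes the smallest disk. It assumes nothing about the initial position.

**Lemma 3.2.** *Suppose a run encodes $C$ with tolerance $D\ge12$, its errors are at most $\varepsilon_0$, and $\Phi>D^2$.*

(a) *Its odd moves share one instruction $I$, which applies to $C$.*

(b) *If $IC$ is not halting, there is a shorter run, the derived run, which encodes $IC$ with tolerance $2D$ and whose energy and flux satisfy*

$$
\tilde E\le BE/4,\qquad \tilde\Phi\ge B(\Phi-2). \tag{3.2}
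$$

*Proof.* By (P), the odd moves share an instruction $I$ and alternate between landings and nonlandings. Suppose $I$ declared counter $l$ wrongly. Then the numbers $\gamma^l_t-u^l(C)$ at odd landings would all be at least 1, or all at most $-1$. By (3.1), there would be at most $D^2$ odd landings, contrary to $\Phi>D^2$. This proves (a).

*The derived run.* Consider the even times $t$ for which both $t-1$ and $t+1$ belong to the run. Call $t$ *marked* if move $t+1$ is a landing. Marked and unmarked times alternate.

If $t$ is marked, move $t-1$ is not a landing, so $\eta_t=-1$. Thus move $t$ pushes on peg $t-1\equiv t+2$, where move $t+1$ lands. Since $e_t<r$, that landing modifies the last record pushed at time $t$. In particular, the instruction of move $t$ follows $I$. It therefore has the control state of $IC$ and is not halting.

Keep only the moves at the even times under consideration, and alter them in two ways. Replace the component on the unused peg $t$, both before and after the move, by $y^t_{t+1}$. If $t$ is marked, also add $\Lambda_I\gamma_{t+1}$ to the stock of the last record pushed, as move $t+1$ would have done.

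Renumber times by $t=2t'+\tau$, with $\tau\in\{0,2\}$ chosen so that marked times become odd. Renumber pegs by $p\equiv2p'+\tau\pmod3$. This reverses all directions, so the new odd moves have direction 1. The change in their stock is allowed because they are odd. If a marked move $t$ writes the sign $\hat\rho$ in its last record, then move $t+1$ writes $-\hat\rho$. The new direction of move $t+2$ is therefore $\hat\rho$, which verifies the sign rule. We have obtained a run.

*Its errors.* Use the old numbering, and write $\tilde x_t,\tilde y_t$ for the altered positions. Let $w$ be the position just before the last push of move $t+1$, and let $\sigma$ be the record then pushed.

The positions $\tilde y_t$ and $w$ agree on peg $t$. On the other pegs they differ as $y_t$ and $x_{t+1}$ do, since changing a given top record is a translation. Hence $|\tilde y_t-w|\le e_t$.

On pegs $t$ and $t+1$, the positions $w$ and $\tilde x_{t+2}$ agree with $y_{t+1}$ and $x_{t+2}$, respectively. On peg $t+2$ they equal $\phi_\sigma^{-1}(y^{t+2}_{t+1})$ and $\phi_\sigma^{-1}(x^{t+2}_{t+3})$, by (P). Consequently,

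$$
|\tilde y_t-\tilde x_{t+2}|\le e_t+e_{t+1}+\frac{e_{t+1}+e_{t+2}}r\le\frac2r(e_t+e_{t+1}+e_{t+2})<\frac r2 .
$$

Squaring and summing gives $\tilde E\le24E/r^2=BE/4$. Also, (P) applies throughout the derived run.

*Its transfers.* At a marked time $t$, let $d_t$ be the stock first popped and $d_t^+$ the stock last pushed by the altered move. Then

$$
d_t^+=d_t-\gamma_t+\Lambda_I\gamma_{t+1},\qquad d_{t+4}=d_t^+ .
$$

Summing over consecutive marked times gives

$$
\sum\gamma_t=\Lambda_I\sum\gamma_{t+1}+d_{\rm first}-d^+_{\rm last}. \tag{3.3}
$$

Every odd landing of the original run, except possibly its first odd move, comes directly after a marked time. Coordinate 0 of (3.3) thus yields $\tilde\Phi\ge B(\Phi-1)-B$.

Finally, $k$ consecutive odd landings of the derived run span $2k-1$ marked times. Recall that $2^{-1-\Delta_l}\le1$ and $2^{-1-\Delta_l}u^l(C)=u^l(IC)/2\le1$. By (3.1) and (3.3),

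$$
\Big|\sum\gamma^l_t-k\,u^l(IC)\Big|\le D\sqrt{2k-1}+1+4\le2D\sqrt k .\qquad∎
$$

**Lemma 3.3.** *Suppose no halting configuration can be reached from $C$. Every run that encodes $C$ with tolerance $D\ge12$ satisfies*

$$
\Phi\le D^2(1+E/\varepsilon_0^2).
$$

*Proof.* Use induction on the number of moves, for all $C$ and $D$ at once. We may assume $\Phi>D^2$. If some $e_t>\varepsilon_0$, cut the run there. The bounds for the two segments add up to

$$
D^2\big(2+(E-e_t^2)/\varepsilon_0^2\big)\le D^2(1+E/\varepsilon_0^2).
$$

Otherwise apply the induction hypothesis to the derived run. By (3.2),

$$
\Phi\le2+\frac{4D^2}B\Big(1+\frac{BE}{4\varepsilon_0^2}\Big)\le D^2(1+E/\varepsilon_0^2).\qquad∎
$$

## 4. Polynomial Costs

Throughout this section, $S=[0,1]^{11}$ and $s^*=(1,0,\dots,0)$.

**Theorem 4.1.** *There are a polynomial $P(x,y,\theta)$ with rational coefficients and a rational $\kappa>0$ such that the models $\ell_\nu=P(\cdot,\cdot,2^{1-\nu})$, $\nu\ge1$, are normal and have the following properties.*

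(a) *If $\nu\in H$, then $W^{\mathrm G}_{s^*}(0)=0$ and $\mathrm{OC}^\dagger(s^*)=1$. Otherwise $W^{\mathrm G}_{s^*}(0)\ge\kappa$ and $\mathrm{OC}^\dagger(s^*)\le1-\kappa$. Hence neither quantity can be computed from $\nu$ to within $\kappa/3$.*

(b) *For every computable positive integer function $M(\nu)$, there is a $\nu$ with*

$$
\mathrm{GE}_{M(\nu)}(0)\ge\mathrm{TE}^\dagger_{M(\nu)}\ge\kappa/2 .
$$

(c) *Suppose an algorithm, given $\nu$, lists rational upper bounds on $\mathrm{OC}^\dagger(s^*)$. Then for some $\nu$, every bound listed is too large by at least $\kappa$.*

By (b), no algorithm can always produce a guidance rule from 0 with penalty below $\kappa/2$, because the length of that rule would be computable. Part (c) bears on the bounds $U^K$ of [5, Sect. 4], whose limit can exceed the opportunity cost. No other computable system of upper bounds closes this gap in general.

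**Theorem 4.2.** *There is a single normal model on $S$, with a rational polynomial cost, such that no computable sequence of rationals tending to zero bounds $\sup_s\mathrm{GE}_M(s)$ for all $M$.*

Both proofs use the following construction. Fix $q\in\{q_0,q_L\}$.

The *type* of a move lists its time modulo 6, its direction, its transfer, and the records it pops and pushes. Admit an odd type only if its instruction has control state $q$ and declares the second counter zero. A move is determined, apart from its exact time, by its type and its *middle position* $m\in Q^3$, taken after the pops and before the pushes. Every $m\in Q^3$ gives a valid move of that type.

Form a finite directed graph. Its vertices are a source, a sink, and the pairs consisting of an admitted type and a *count* in $\{0,\dots,289\}$. For such a pair $v$, let $X_v(m)$ and $Y_v(m)$ be the positions before and after the move. These are rational affine functions of $m$. Let $\gamma_v$ be the transfer, and let $\chi_v$ be 1 for an odd landing and 0 otherwise. Call $v$ *initial* if it is a nonlanding with count 0.

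Write states as $x=(\xi,m,\omega)$ and $y=(\xi',m',\omega')$ in $[0,1]\times Q^3\times[0,1]$. The arcs and their *residuals* are as follows.

(i) There is an arc between pairs $v,v'$ if the time advances by 1 modulo 6, the sign rule holds, and the count increases by $\chi_{v'}\gamma^0_{v'}$. Its residual is

$$
R_{vv'}=|Y_v(m)-X_{v'}(m')|^2+\big(\omega+\chi_v(\theta-\gamma_v^1)-\omega'\big)^2 .
$$

(ii) Arcs with residual 0 lead from the source to each initial vertex, and from each vertex with count 289 to the sink.

(iii) The sink has a loop with residual $|m'|^2+\omega'^2$.

Identify the vertices with distinct rationals in $[0,1]$, the source being 0 and the sink 1. Define

$$
P_q(x,y,\theta)=\prod_{\text{arcs }(v,v')}\big[(\xi-v)^2+(\xi'-v')^2+R_{vv'}\big]. \tag{4.1}
$$

The only loop is at the sink, so this cost is normal for every $\theta$. Let $g$ be the least distance between vertices and $L$ the number of arcs. Put

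$$
\alpha=(g^2/4)^{L-1},\qquad \varepsilon_1=\min(\varepsilon_0,g/2).
$$

**Lemma 4.1.** *Let $\theta=2^{1-\nu}$ with $\nu\ge0$, and let $0<\varepsilon\le\varepsilon_1$. Suppose a path to $s^*$ costs less than $\alpha\varepsilon^2$ under (4.1), and its first $\xi$-coordinate is within $\varepsilon_1$ of the source or of an initial vertex. Then it determines a run with $\Phi=289$ and $E<\varepsilon^2$ that encodes $(q,\nu,0)$ with tolerance 12.*

*Proof.* At most one factor in (4.1) is below $g^2/4$. Hence $P_q$ is at least $\alpha$ times its smallest factor, and the smallest factors along the path sum to less than $\varepsilon^2$.

Each intermediate $\xi$ is at distance less than $g/2$ from the head of one selected arc and from the tail of the next. The selected arcs therefore form a walk from the stated vertex to the sink. Omit the source and the sink, and use the $m$-coordinates as middle positions. This gives a run with $\Phi=289$ and $E<\varepsilon^2$.

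By (P), its odd landings are four moves apart. Consider $k$ consecutive ones. Sum the increments of $\omega$ over the $4(k-1)$ intervening arcs and apply the Cauchy–Schwarz inequality. The last landing contributes at most 2 more, so

$$
\Big|\sum\gamma^1_t-k\theta\Big|\le1+2\varepsilon\sqrt{k-1}+2\le12\sqrt k .
$$

The conditions on the control state and the second counter hold by the choice of admitted types. ∎

*Proof of Theorem 4.1.* Take $P=P_{q_0}$ and $\kappa=\alpha\varepsilon_1^2$.

Suppose $\nu\in H$. Apply Lemma 3.1 to the computation from $(q_0,\nu,0)$, and stop the run when its flux reaches 289. Set $\omega=j\theta-\lfloor j\theta\rfloor$ after $j$ odd landings. This gives a path of cost zero from 0 to $s^*$.

Suppose $\nu\notin H$. If $\zeta_M<\kappa$ for some $M$, there is a path to $s^*$ of cost less than $\kappa$ whose first $\xi$-coordinate is less than $\kappa\le\varepsilon_1$. Lemmas 4.1 and 3.3 then give $289\le2\cdot12^2$, a contradiction. Thus $\zeta\ge\kappa$, and (2.1) proves (a).

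If (b) failed, (2.2) would give $\zeta_{M(\nu)}<\kappa/2$ for all $\nu\in H$, whereas $\zeta_{M(\nu)}\ge\kappa$ for $\nu\notin H$. But $\zeta_M$ is the minimum of a rational polynomial on a cube, and it can be computed to any accuracy. This would decide $H$.

If (c) failed, the algorithm would list a number below 1 exactly when $\nu\notin H$. Running it alongside the counter program would again decide $H$. ∎

*Proof of Theorem 4.2.* Take $\ell=P_{q_L}(\cdot,\cdot,2)$. For $\nu\ge1$, consider the computation $C_{i+1}=I_iC_i$ with $C_0=(q_L,0,0)$ that leaves the loading state at $C_\nu=(q_0,\nu,0)$. Let $s_\nu$ be the state describing the first move of its run in Lemma 3.1, with count 0 and $\omega=0$. One can compute $s_\nu$ from $\nu$ to any accuracy. As above, $W^{\mathrm G}_{s^*}(s_\nu)=0$ for $\nu\in H$.

Compute a positive rational $\varepsilon(\nu)\le\varepsilon_1B^{-\nu}$ with $2^\nu r^{-2^\nu}\varepsilon(\nu)<r$. We claim that

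$$
W^{\mathrm G}_{s^*}(s_\nu)\ge\alpha\,\varepsilon(\nu)^2\qquad\text{for }\nu\notin H. \tag{4.2}
$$

Otherwise Lemma 4.1 gives a run that encodes $C_0$ with tolerance 12 and has $\Phi=289$ and $E<\varepsilon(\nu)^2$. By construction, it starts at time 1 from the standard position.

Repeat its pops and pushes from the standard position without errors. A move expands distances by at most $1/r$. Inductively, before move $t\le2^\nu$ the two positions differ by at most $tr^{-t}\varepsilon(\nu)<r$. Each peg of the exact position holds an infinite pile, so the same pops are allowed there. In a run without errors, the directions, bits, signs, and instructions are determined by the initial position. Hence the given run satisfies Lemma 3.1(a) for its moves at times $2^i\le2^\nu$.

Now apply Lemma 3.2 repeatedly. We show by induction, for $i\le\nu$, that the $i$th derived run encodes $C_i$ with tolerance $D_i=12\cdot2^i$, has flux above $2D_i^2$, and begins with an odd move that comes from the original move $2^i$.

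By (3.2), all these runs have energy at most $\varepsilon_0^2$, and each derivation multiplies the flux by more than 4. If the assertion holds for $i<\nu$, the first move is a nonlanding with instruction $I_i$. The next derived run therefore encodes $I_iC_i=C_{i+1}$. Moreover, the third move is a landing, so the second move is marked. It comes from the original move $2^{i+1}$ and becomes the first move of the next derived run. This completes the induction. The case $i=\nu$ contradicts Lemma 3.3 and proves (4.2).

Given a computable bound tending to zero, we could find $M$ with $\mathrm{GE}_M(s_\nu)<\alpha\,\varepsilon(\nu)^2/2$. Approximating $v_M(s_\nu)$ would then decide $H$. ∎

*Remark 4.1.* The degree of (4.1) is very large, and we have not tried to minimize it or the dimension. The theorems exclude general guarantees. They say nothing against good performance in particular models, such as those reported in [5].

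## 5. Spread Sequences

Call a sequence of points *$\lambda$-spread* if $|p_i-p_j|^2\ge\lambda|i-j|$ for all $i,j$. The next lemma accounts for the three cases in (1.1). Its planar upper bound is a quantitative counterpart of the Sard-type results in [1, 4]. Its constructions are of the kind introduced by Whitney [14].

**Lemma 5.1.** *There are positive constants $A_n,A_n'$ such that the following hold for $m\ge2$.*

(a) *Every $\lambda$-spread sequence $p_0,\dots,p_m$ in $[0,1]^n$ has $m\lambda\le A_n\Gamma_n(m)$.*

(b) *There is such a sequence with $p_0=0$ and $m\lambda\ge A_n'\Gamma_n(m)$.*

*Proof.* For $n=1$, the points are at least $\sqrt\lambda$ apart, so $m\sqrt\lambda\le1$. Equally spaced points attain this.

In every dimension $m\lambda\le|p_m-p_0|^2\le n$, which proves (a) for $n\ge3$. For (b), identify the octal digits with the vectors in $\{0,1\}^3$, sending digit 0 to the zero vector. Choose an octal expansion $0.a^{(1)}a^{(2)}\cdots$ of each $a\in[0,1]$, and put

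$$
p(a)=\tfrac35\sum_{k\ge1}(\tfrac25)^{k-1}a^{(k)}\in[0,1]^3 . \tag{5.1}
$$

If two expansions first differ at digit $k$, the numbers differ by at most $8^{1-k}$ and their images by at least $\frac15(\frac25)^{k-1}$. Thus

$$
|p(a)-p(a')|^2\ge|a-a'|/25 . \tag{5.2}
$$

Take $p_i=p(i/m)$, with any further coordinates zero.

Now let $n=2$. Starting from the origin, build a 1-spread sequence of $4^k$ points in a square of side $k2^k$ as follows. Place four translates of the preceding square at the corners, with gaps $2^k$, and list their sequences in succession, beginning at the origin. Points in different translates have squared distance at least $4^k$, as required. Rescaling and truncating proves (b).

For (a), let $\delta(x)$ denote the distance from $x$ to a given sequence. Let $\tau_k$ be the infimum of $4^{-k}\operatorname{area}\{\delta<2^k\}$ over all 1-spread sequences of $4^k$ points in the plane. We show that

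$$
\tau_k\ge\frac1{238}\sum_{j<k}\sqrt{\tau_j}. \tag{5.3}
$$

Fix such a sequence and $R=2^j$ with $0\le j<k$. Divide the indices into blocks $J$ of $R^2$ consecutive integers, and define

$$
f_J(x)=\max_i\big(8R^2-4|x-p_i|^2-\operatorname{dist}(i,J)\big)_+ ,
$$

where $i$ ranges over all indices. Within distance $R$ of the points indexed by $J$ we have $f_J\ge4R^2$. Hence $\|f_J\|_2\ge4R^3\sqrt{\tau_j}$.

Suppose $f_J(x)>0$, so that $\delta(x)<2R$. Let $i$ attain the maximum, and let $p_{i_0}$ be a point nearest to $x$. Then

$$
4|x-p_i|^2\le4\delta^2+|i-i_0|,\qquad |i-i_0|\le2|x-p_i|^2+2\delta^2\le4|x-p_i|^2 .
$$

It follows that $|x-p_i|^2\le3\delta^2$, so $|\nabla f_J|\le14\delta$ almost everywhere. It also follows that $\operatorname{dist}(i_0,J)<8R^2$. Thus at most 17 blocks have $f_J(x)>0$.

The planar Sobolev inequality states that $\|f\|_2\le\|\nabla f\|_1$ for Lipschitz $f$ of compact support [13, Chap. V]. Summing it over the $4^k/R^2$ blocks gives

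$$
4^{k+1}\sqrt{\tau_j}\le238\int_{\{\delta<2^{j+1}\}}2^{-j}\delta(x)\,dx .
$$

Sum over $j<k$. The integrands add up to at most 4 and vanish outside $\{\delta<2^k\}$. This proves (5.3). Since $\tau_0=\pi$, induction gives $\sqrt{\tau_k}\ge(k+1)/1000$.

Given a sequence as in (a), choose $k$ with $4^k\le m<4^{k+1}$. Scale its first $4^k$ points by $\lambda^{-1/2}$. Their $2^k$-neighborhood lies in a square of side $\lambda^{-1/2}+2^{k+1}$, so

$$
\lambda^{-1/2}+2^{k+1}\ge2^k(k+1)/1000 .
$$

This proves (a) for large $m$. The bound $m\lambda\le2$ covers the remaining $m$. ∎

## 6. Sharp Bounds for Second-Order Improvements

Let $\mathcal C_n$ be the class of direct models on $[0,1]^n$ in which $s^*$ is an OSS and $\nabla\ell$ is 1-Lipschitz. For a general Lipschitz constant, multiply the bounds below by that constant.

**Theorem 6.1.** *There are positive constants $b_n,b_n'$ for which the following hold.*

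(a) *If $M\ge3^{n+2}$, then $\mathrm{GE}_M(s)$ and $\mathrm{TE}_M$ are at most $b_n\Gamma_n(M)$ for every model in $\mathcal C_n$ and every $s$.*

(b) *For each $M\ge2$, there is a normal model in $\mathcal C_n$ with $\mathrm{GE}_M(0)\ge\mathrm{TE}_M^\dagger\ge b_n'\Gamma_n(M)$.*

(c) *If $n\ge3$ and $\varepsilon_M\to0$, there is a single normal model in $\mathcal C_n$ with $\mathrm{GE}_M(0)\ge\mathrm{TE}_M^\dagger\ge\varepsilon_M$ for all large $M$.*

The reversals in (b) and (c) also belong to $\mathcal C_n$. Part (a) shows that for $n\le2$, given a rational polynomial cost and a rational OSS, one can compute $W^{\mathrm G}_{s^*}$ and $\mathrm{OC}(s^*)$ to any accuracy. The lower bounds need one more lemma.

**Lemma 6.1.** *Let $0=a_0\le a_1\le\cdots$ tend to 1 with nonincreasing differences. Let $p$ map $\{a_i\}\cup\{1\}$ continuously into $[0,1]^n$, with $p(0)=0$ and*

$$
|p(a)-p(a')|^2\ge\beta|a-a'|
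$$

*for some $\beta>0$. There is a normal model in $\mathcal C_n$ with $W^{\mathrm G}_{s^*}(0)=0$ and*

$$
\zeta_M\ge\kappa_n\beta(1-a_M)/4\qquad\text{for all }M\ge1,
$$

*where $\kappa_n>0$ depends only on $n$.*

*Proof.* Let $s^*=p(1)$, and let $Z$ be the closure of the set of pairs $(p(a_i),p(a_{i+1}))$. It meets the diagonal only at $(s^*,s^*)$. Write $d$ for the distance to $Z$.

The regularized distance theorem [13, Chap. VI, Theorem 2] supplies a function comparable to $d$ and smooth off $Z$, whose derivatives of order $k$ are $O(d^{1-k})$. The constants do not depend on $Z$. The square of this function has gradient $O(d)$ and bounded Hessian off $Z$, so its gradient is Lipschitz everywhere. A fixed multiple of the square is therefore a normal cost $\ell$ in $\mathcal C_n$ that vanishes on $Z$ and satisfies $\ell\ge\kappa_nd^2$, with $\kappa_n\le1$. Following the points $p(a_i)$ for a long time and then moving to $s^*$ shows that $W^{\mathrm G}_{s^*}(0)=0$.

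Consider a path $x_0,\dots,x_M=s^*$. Let $(p(c_j),p(c_j'))$ be a point of $Z$ nearest to $(x_{j-1},x_j)$, at distance $d_j$. Put $c_0'=0$, $d_0=|x_0|$, $c_{M+1}=1$, and $d_{M+1}=0$.

The intervals between successive terms of $c_0',c_1,c_1',\dots,c_M',c_{M+1}$ cover $[0,1]$. The union of the $M$ intervals $[c_j,c_j']$ has length at most $a_M$. Hence

$$
\beta(1-a_M)\le\sum_{j=0}^M|p(c_{j+1})-p(c_j')|^2\le\sum_{j=0}^M(d_j+d_{j+1})^2\le4\sum_{j=0}^Md_j^2 .
$$

Since $d_0^2\le\mathbf 1\cdot x_0$, the bound on $\zeta_M$ follows. ∎

*Proof of Theorem 6.1.* For (b), apply Lemma 6.1 with $a_i=\min(i/2M,1)$ to the sequence of Lemma 5.1(b) with $m=2M$.

For (c), use the map (5.1), which is continuous at 1 and has $\beta=1/25$ by (5.2). Choose integers $0=M_0<M_1<\cdots$ with increasing gaps such that $100\varepsilon_M/\kappa_n\le2^{-k-1}$ whenever $k\ge1$ and $M\ge M_k$. Set $a_{M_k}=1-2^{-k}$ and interpolate linearly. Lemma 6.1 gives $\zeta_M\ge\varepsilon_M$ for $M\ge M_1$. In both parts, (2.2) finishes the argument.

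For (a), introduce a terminal cost $\psi$. For the guidance error take $\psi=\ell(\cdot,s^*)$, which accounts for one stage. For the tail error take $\psi=0$ and $s=s^*$. Let

$$
F_\lambda(x)=\inf\Big\{\sum_{i=1}^N\ell(x_{i-1},x_i)+\psi(x_N)+\lambda N:\ N\ge0,\ x_0=x\Big\}.
$$

Path costs are bounded below, so the infimum is attained for $\lambda>0$, and $F_\lambda\downarrow F_0>-\infty$ as $\lambda\downarrow0$. Also, $F_\lambda(x)-|x|^2/2$ is an infimum of concave functions and hence concave.

Put

$$
m=\lfloor(M-1)/3^{n+1}\rfloor,\qquad \lambda=2A_n\Gamma_n(m)/m .
$$

By Lemma 5.1(a), a $\lambda$-spread sequence in $S$ has at most $m$ terms. Fix $0<\mu<\lambda$, and let $u=F_\lambda-F_\mu\ge0$. Let $x_0=s,\dots,x_N$ attain $F_\mu(s)$. Then $F_\mu(x_N)=\psi(x_N)\ge F_\lambda(x_N)$, so $u(x_N)=0$. For $1\le i\le N$, the function

$$
g_i(y)=\mu+\ell(x_{i-1},y)+F_\mu(y)-F_\mu(x_{i-1})
$$

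is nonnegative and vanishes at $x_i$, and $g_i(y)-|y|^2$ is concave.

Partition $S$ into its $3^n$ relatively open faces. Suppose $y$ lies in the same face as $x_i$. For small $\varepsilon>0$, the function

$$
f(\tau)=g_i(x_i+\tau(y-x_i))-\tau^2|y-x_i|^2
$$

is defined and concave on $[-\varepsilon,1]$, with $f(0)=0$. Thus $f(1)\le-f(-\varepsilon)/\varepsilon\le\varepsilon|y-x_i|^2$. Letting $\varepsilon\to0$ gives $g_i(y)\le|y-x_i|^2$. Combine this with $F_\lambda(x_{i-1})\le\lambda+\ell(x_{i-1},y)+F_\lambda(y)$ to obtain

$$
u(x_{i-1})\le\lambda+u(y)+|y-x_i|^2. \tag{6.1}
$$

For each integer $k$ with $1\le k\le u(s)/(2\lambda)$, let $p_k$ be the first point of the path where $u<2k\lambda$. Its predecessor has $u\ge2k\lambda$. If $k>l$ and $p_k,p_l$ lie in the same face, (6.1) gives

$$
|p_k-p_l|^2\ge(2k-2l-1)\lambda\ge(k-l)\lambda .
$$

The points $p_k$ in any one face, listed in order, thus form a $\lambda$-spread sequence. There are at most $3^nm$ values of $k$ in all, and so

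$$
u(s)\le2\lambda(3^nm+1)\le3^{n+1}m\lambda .
$$

Letting $\mu\to0$ gives $F_\lambda(s)-F_0(s)\le3^{n+1}m\lambda$. A path attaining $F_\lambda(s)$ therefore has at most $3^{n+1}m\le M-1$ stages. Its cost, including $\psi$, exceeds $F_0(s)$ by at most $2\cdot3^{n+1}A_n\Gamma_n(m)$. Since $\Gamma_n(m)=O(\Gamma_n(M))$, padding the path with stages at $s^*$ proves (a). ∎

*Remark 6.1.* The examples in this section control only the Lipschitz constant of the gradient. We have not determined whether bounds on higher derivatives improve the planar rate, nor whether Theorem 4.1 holds in some dimension from 3 to 10.
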